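# Optimal calibration of unreplicated measurement platforms with unknown error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $p\ge3$ platforms each measure the expression levels of $n$ genes once. The platforms have unknown linear biases and independent additive errors, and each has its own unknown error density. We determine how closely the data can imitate the best gene-by-gene combination of the measurements, which is available to an oracle who knows the whole system. The true levels are assumed to be bounded and not nearly constant, and the errors to have exponential tails and a little smoothness. If the $i$th error density has $s_i$ integrable derivatives, the minimax regret is of exact order $(\log\log n/\log n)^{s_1+\cdots+s_p}$. The exponent doubles when the derivatives are bounded relative to the density. One explicit estimator attains both rates without knowing the $s_i$. Under regular envelopes $e^{-h_i}$ for the error characteristic functions, a polynomial rate is possible if and only if $\sum_i h_i(t)$ grows at least like $t\log t$, so analytic densities do not suffice. Finally, suppose that a fraction $\rho$ of the genes share one value, as the log fold changes of unaffected genes do. For errors of finite smoothness, a polynomial rate is then possible if and only if $\rho\ge2^{1-p}$.

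## 1. Introduction

Gene expression can be measured by qRT-PCR, microarray and RNA-Seq, and none of these platforms is free of error. Combining such instruments without observing the truth is the problem of *comparative calibration* [Barnett (1969)]. Sun, Kuczek and Zhu (2014) described the three platforms by a functional system of measurement error (ME) models with linear biases and normal errors. They estimated the biases and variances, and then combined the measurements of each gene by generalized least squares.

Their motivating question was whether statistical methods can pool the strengths of different platforms. A weighted average is only a partial answer. The best combination is in general nonlinear, and it depends on the shape of every error distribution and on the distribution of the true levels. These shapes are unknown, and there is no reason for different technologies to share one. The question is therefore whether the *best* combination can be learned, and from how many genes.

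For known normal errors this is the compound decision problem of Robbins (1951). With bounded levels, the excess risk over the best rule, called the regret, is of order $1/n$ up to logarithmic factors [Jiang and Zhang (2009)]. The reason is that the best rule is a stable function of the density of the data, so no deconvolution is needed. Formulas of this kind exist for other known error laws [Raphan and Simoncelli (2011), Torres (2026)], and approximately normal errors are treated by Chen, Deb and Ignatiadis (2026).

Two lines of work allow unknown errors. The first regresses one measurement on the others [Krutchkoff (1967)]. For identically distributed replicates, Ignatiadis et al. (2023) attain in this way the risk of an average of Bayes rules, each of which omits one replicate. The second starts from the identity of Kotlarski (1967) and estimates the latent and error distributions [Li and Vuong (1998), Bonhomme and Robin (2010)]. For a compactly supported multivariate signal with unknown noise, Gassiat, Le Corff and Lehéricy (2022) showed that the minimax rate for the signal density is a power of $\log\log n/\log n$. Such a bound says nothing about regret, since in the normal case the latent density is equally hard to estimate while the regret is nearly parametric. To our knowledge, the minimax regret for different, unreplicated platforms has not been determined.

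In this article we determine it for linear systems with bounded levels and exponentially tailed errors. The nearly parametric rate is lost, even arbitrarily close to normal errors. For finite smoothness the minimax regret is a power of $\log\log n/\log n$, and the smoothness indices of the platforms *add* in the exponent. We also find two exact boundaries beyond which polynomial rates return. One concerns the decay of the error characteristic functions. The other concerns the proportion of genes that share a value, and it equals one quarter for three platforms.

Section 2 defines the system and constructs the estimator. Section 3 gives the minimax rates, Section 4 treats differential expression, and Section 5 discusses consequences and limitations. All proofs are in the supplementary material at the end.

## 2. Measurement error models and calibration

### 2.1. The system and its oracle

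Fix $p\ge3$. Platform $i$ reports, for gene $j$,
$$X_{ij}=\alpha_i+\beta_i(\mu_j+\varepsilon_{ij})\qquad(1\le i\le p,\ 1\le j\le n). \tag{2.1}$$
The first platform sets the scale, so $\alpha_1=0$ and $\beta_1=1$. The levels $\mu_j$ are fixed incidental parameters. The errors are independent, and $\varepsilon_{ij}$ has density $k_i$.

Write $\iota=\sqrt{-1}$, $\mathcal Fu(t)=\int e^{\iota t\cdot x}u(x)\,dx$ and $\phi_i=\mathcal Fk_i$. For a known constant $L>1$, let $\Theta$ be the set of systems $\theta$ satisfying
$$|\alpha_i|\le L,\qquad L^{-1}\le\beta_i\le L,\qquad|\mu_j|\le L,\qquad\frac1n\sum_j(\mu_j-\bar\mu)^2\ge L^{-1}, \tag{2.2}$$
$$\int xk_i(x)\,dx=0,\qquad\int e^{|x|/L}k_i(x)\,dx\le L,\qquad|\phi_i(t)|\le\frac L{1+|t|}. \tag{2.3}$$
The last condition holds, for some $L$, for every density of bounded variation. No symmetry is assumed, and characteristic functions may have zeros.

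Let $G$ be the empirical distribution of the $\mu_j$. Put $Y_{ij}=\mu_j+\varepsilon_{ij}$, $Y_j=(Y_{1j},\dots,Y_{pj})$ and $k(x)=\prod_ik_i(x_i)$. With $\mathbf 1=(1,\dots,1)$, define
$$f(y)=\int k(y-\mu\mathbf 1)\,dG(\mu),\qquad g(y)=\int\mu\,k(y-\mu\mathbf 1)\,dG(\mu),\qquad m=g/f, \tag{2.4}$$
where $0/0=0$. Among all rules that apply one fixed function to the measurements of each gene, $m(Y_j)$ has the smallest average mean square error. We call it the *oracle rule*. The regret of an estimator, which may use all the data, is
$$\operatorname{Reg}(\hat\mu,\theta)=\frac1n\sum_jE(\hat\mu_j-\mu_j)^2-\frac1n\sum_jE\{m(Y_j)-\mu_j\}^2.$$
A nonrandom rule $m_*(Y_j)$ has regret $\int(m_*-m)^2f$. For $\Theta'\subset\Theta$, the minimax regret is
$$\mathcal R_n(\Theta')=\inf_{\hat\mu}\sup_{\theta\in\Theta'}\operatorname{Reg}(\hat\mu,\theta).$$

Throughout, $\ell=\log n$ and $\Lambda_n=\ell/\log\ell$. All bounds are for sufficiently large $n$. The positive constants $c$ and $C$ depend only on $p$, $L$ and the class under discussion.

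### 2.2. Parameter estimation

As in Sun, Kuczek and Zhu (2014), estimation has two steps. The first is theirs.

#### Structural parameters

Let $\bar X_i$ and $S_{ii'}$ be the sample means and covariances of the platforms. For $i\ge2$, fix $i'\notin\{1,i\}$ and set
$$\hat\beta_i=S_{ii'}/S_{1i'},\qquad\hat\alpha_i=\bar X_i-\hat\beta_i\bar X_1,\qquad\hat Y_{ij}=(X_{ij}-\hat\alpha_i)/\hat\beta_i.$$
Also set $\hat Y_{1j}=X_{1j}$.

#### Incidental parameters

Let $(\mu,Y)$ refer to a gene chosen uniformly at random, and let $\psi$ be the characteristic function of $G$. For $t\in\mathbb R^p$, write $t_+=\sum_it_i$. The transforms of $f$ and $g$ are
$$F(t)=\psi(t_+)\prod_i\phi_i(t_i),\qquad\Gamma(t)=-\iota\psi'(t_+)\prod_i\phi_i(t_i). \tag{2.5}$$
In particular, $|\Gamma(t)|\le L\prod_i|\phi_i(t_i)|$. Let $F_i(t)=E\{(\mu+\varepsilon_i)e^{\iota t\cdot Y}\}$. We estimate $F$ and $F_i$ by
$$\hat F(t)=\frac1n\sum_je^{\iota t\cdot\hat Y_j},\qquad\hat F_i(t)=\frac1n\sum_j\hat Y_{ij}e^{\iota t\cdot\hat Y_j}.$$

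The difficulty lies in $\Gamma$. Call $t'$ an *anchor* for $t$ if $t'_i=t_i$ and $t'_{i'}=0$ for specified indices $i\ne i'$. If $F(t')\ne0$, then
$$\Gamma(t)=F_i(t)-\frac{F_i(t')-F_{i'}(t')}{F(t')}\,F(t). \tag{2.6}$$
Indeed, $F_i-\Gamma=-\iota(\phi_i'/\phi_i)(t_i)F$ at both $t$ and $t'$, and $F_{i'}(t')=\Gamma(t')$ because $\varepsilon_{i'}$ has mean zero. This identity joins Kotlarski's argument to the known-error formula of Raphan and Simoncelli (2011).

The *raw estimate* for a given anchor is the plug-in version of (2.6) if $|\hat F(t')|\ge n^{-1/8}$, and zero otherwise. Let $\tilde\Gamma_i(t)$ be the raw estimate with anchor $t_i\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector and $i'\neq i$ is fixed.

The raw estimate can fail near zeros of $\psi$, whose locations are unknown. We repair it by extrapolating from nearby frequencies and taking a median. With $d=\lceil\ell/50\rceil$, put
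$$\hat\Gamma_i(t)=\operatorname*{median}_{0<\delta<d^{-2}}\ \sum_{q=1}^d(-1)^{q-1}\binom dq\tilde\Gamma_i(t+q\delta\mathbf e_i). \tag{2.7}$$
The lower median is taken under the uniform distribution of $\delta$, separately for real and imaginary parts.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Set $N=\Lambda_n/(600L)$, $T=n^{1/(100p)}$ and
$$\hat\Gamma(t)=\sum_{i=1}^p\hat\Gamma_i(t)\,\chi(t_i/N)\prod_{q<i}\{1-\chi(t_q/N)\}. \tag{2.8}$$
Let $\hat f$ and $\hat g$ be the real parts of the inverse transforms of $\hat F(t)\prod_i\chi(t_i/T)$ and $\hat\Gamma(t)\prod_i\chi(t_i/T)$. With $\Pi$ denoting projection onto $[-L,L]$, the calibrated estimates are
$$\hat\mu_j=\Pi\left(\frac{\hat g(\hat Y_j)}{\max\{\hat f(\hat Y_j),T^{-1}\}}\right). \tag{2.9}$$
Regularized ratios of Fourier estimates were used for normal errors by Zhang (1997).

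Let $K_N$ be the kernel with transform $\chi(\cdot/N)$. The *rough part* of the $i$th error density is $r_i=k_i-K_N*k_i$. Put $r(x)=\prod_ir_i(x_i)$.

**Theorem 1.** *For every $\theta\in\Theta$, the estimator (2.9) satisfies*
$$\operatorname{Reg}(\hat\mu,\theta)\le C\int_{\mathbb R^p}\frac{r^2}{|r|+k}+Cn^{-1/(300p)}\le C\prod_{i=1}^p\|r_i\|_1+Cn^{-1/(300p)}.$$

The leading term is a product over platforms. A procedure that first recovered every error density would be expected to pay for the roughest one. Here a single sufficiently smooth error density makes the leading term small, and the estimator need not know which one it is.

## 3. Accuracy of calibration

### 3.1. Errors of finite smoothness

Fix positive integers $s_1,\dots,s_p$, and let $S=\sum_is_i$. Among the systems in $\Theta$ with $k_i\in C^{s_i}$, define
$$\begin{aligned}\Theta_1&=\{\theta:\ \|k_i^{(s_i)}\|_1\le L\text{ for all }i\},\\ \Theta_2&=\{\theta:\ k_i>0,\ |k_i^{(q)}(x)|\le L(1+|x|)^qk_i(x)\text{ for all }i,x\text{ and }1\le q\le s_i\}.\end{aligned}$$
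The first is an ordinary Sobolev class. The second also excludes deep troughs in the densities. For large $L$, both contain normal and logistic errors.

**Theorem 2.** *If $L$ is sufficiently large in terms of $p$ and the $s_i$, then*
$$\mathcal R_n(\Theta_1)\asymp\left(\frac{\log\log n}{\log n}\right)^{S},\qquad\mathcal R_n(\Theta_2)\asymp\left(\frac{\log\log n}{\log n}\right)^{2S}.$$
*The estimator (2.9) attains both rates. The lower bounds hold even if all $\alpha_i$ and $\beta_i$ are known. The second is proved with error densities whose ratios to one fixed normal density tend uniformly to 1.*

The obstacle is a resonance among the platforms. Suppose that each $k_i$ carries a small ripple of frequency $M_i$, and that the distribution of the levels carries one of frequency $\sum_iM_i$. The distribution of the levels can be chosen to erase these ripples almost completely from the joint law of any $p-1$ platforms. Their product survives in the joint law of all $p$.

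Now move every error ripple to the right, and move the ripple of the levels equally far to the left. The surviving product stays where it was, so the data hardly change. However, it now comes from genes with different true levels, so the oracle rule does change.

### 3.2. General smoothness

Let $h_i:[0,\infty)\to[0,\infty)$ be nondecreasing functions such that
$$h_i(t)\ge\log(1+t),\qquad h_i(t)=o(t^2)\ \text{ as }t\to\infty,\qquad\sup_{t\ge1}\frac{h_i(2t)}{h_i(t)}<\infty. \tag{3.1}$$
Put $h=\sum_ih_i$. Let $\Theta_3$ consist of the systems in $\Theta$ with $|\phi_i(t)|\le Le^{-h_i(|t|)}$ for all $i$ and $t$.

**Theorem 3.** *Assume (3.1), and let $L$ be sufficiently large in terms of $p$ and the $h_i$. Then*
$$\log\frac1{\mathcal R_n(\Theta_3)}\asymp\min\{h(\Lambda_n),\log n\},$$
*and (2.9) attains this order. Consequently, $\mathcal R_n(\Theta_3)=O(n^{-\gamma})$ for some $\gamma>0$ if and only if*
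$$\liminf_{t\to\infty}\frac{h(t)}{t\log t}>0.$$

For $h_i(t)=t$, every error density is analytic in a strip. The minimax regret then lies between $n^{-C/\log\log n}$ and $n^{-c/\log\log n}$, so it decreases more slowly than any power of $n$. In contrast, the rate is polynomial if the error of just one platform contains an independent normal summand with variance bounded below.

## 4. Gene differential expression

In a comparison of two conditions, (2.1) can be applied to observed log ratios, with $\mu_j$ the true log fold change. Unaffected genes then share the value zero. For $0<\rho<1$, let $\Theta'[\rho]$ consist of the systems in $\Theta'$ for which at least $\rho n$ of the $\mu_j$ have a common value.

To exploit this, we use more anchors. Consider
$$t'=(\sigma_1t_1,\dots,\sigma_{p-1}t_{p-1},0),\qquad\sigma\in\{-1,0,1\}^{p-1}\text{ with some }\sigma_i=1. \tag{4.1}$$
Replace (2.8) by the raw estimate for the anchor in (4.1) that maximizes $|\hat F(t')|$, and keep (2.9). Call the resulting estimator $\hat\mu^{\mathrm{DE}}$.

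**Theorem 4.** (i) *If $\rho\ge2^{1-p}$, then*
$$\sup_{\theta\in\Theta[\rho]}\operatorname{Reg}(\hat\mu^{\mathrm{DE}},\theta)\le Cn^{-1/(300p)}.$$
*Neither $\rho$, the common value, nor the genes that share it need be known.*

(ii) *If $\rho<2^{1-p}$ and $L$ is sufficiently large in terms of $\rho$, $p$ and the $s_i$, then*
$$\mathcal R_n\big((\Theta_1\cap\Theta_2)[\rho]\big)\ge(\log n)^{-C}.$$
*This holds even if the biases are known and the common value is known to be zero.*

For $\rho>1/2$, part (i) is not surprising, because $|\psi|\ge2\rho-1$ and deconvolution is stable. For smaller $\rho$, the function $\psi$ may vanish. A resonance, however, stays hidden only if $\psi$ nearly vanishes at all the signed partial sums in (4.1) at once. An atom of mass $2^{1-p}$ prevents this at most frequencies, and no smaller atom does. Thus three platforms need one quarter of the genes to be unaffected, and every further platform halves the requirement.

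## 5. Discussion

Sun, Kuczek and Zhu (2014) suggested that about 150 genes, measured on all platforms, bring their linear estimates close to their limiting accuracy. The best combination can be far more expensive. By Theorem 2, guaranteeing regret $\epsilon$ over $\Theta_1$ requires $\log n$ of order $\epsilon^{-1/S}\log(1/\epsilon)$. An additional platform increases $S$, whereas additional genes help only through a logarithm.

The cost arises from using all platforms at once. For a randomly chosen gene, the best rule based on platforms $2,\dots,p$ is the regression of the first measurement on the others. It involves only observable quantities.

The results are asymptotic. The constants in the estimator and the exponent $1/(300p)$ were chosen to keep the proofs short, and we make no claim about performance at present panel sizes. The exact exponents on the two sides of the threshold in Theorem 4 remain open. So do the corresponding rates for nonlinear biases and for errors that depend on the true level.

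## Supplementary material

### S.1. Three lemmas

**Lemma 1.** *There is an event $\Omega$ of probability at least $1-C/n$ on which $\max_j|\hat Y_j-Y_j|\le n^{-2/5}$ and*
$$|\hat F(t)-F(t)|+\max_i|\hat F_i(t)-F_i(t)|\le n^{-1/3}\qquad\text{for all }t\in[-2T,2T]^p.$$
*On $\Omega$, if $t$ and its anchor $t'$ lie in this cube and $|\hat F(t')|\ge n^{-1/8}$, the raw estimate is within $Cn^{-1/12}$ of $\Gamma(t)$.*

*Proof.* By (2.3), $\max_{i,j}|Y_{ij}|\le\ell^2$ except with probability $O(1/n)$. Also, the moments of $Y_{ij}$ of each fixed order are uniformly bounded.

Consider the averages over $j$ of $Y_{ij}$, $Y_{ij}Y_{i'j}$, $e^{\iota t\cdot Y_j}$ and $Y_{ij}e^{\iota t\cdot Y_j}$. By the Rosenthal and Markov inequalities, each is within $n^{-9/20}$ of its expectation, except with probability $O(n^{-A})$ for every fixed $A$. Take a union bound over a grid of mesh $1/n$ in the cube. When $\max|Y_{ij}|\le\ell^2$, the averages and their expectations are $C\ell^4$-Lipschitz in $t$. The bound therefore extends to the whole cube, up to a factor 2.

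Let $v\ge1/L$ be the variance of $G$. On the resulting event, $S_{ii'}=\beta_i\beta_{i'}v+O(n^{-9/20})$ for $i\ne i'$. Hence $\hat\alpha_i$ and $\hat\beta_i$ have errors $O(n^{-9/20})$, and $|\hat Y_j-Y_j|\le C\ell^2n^{-9/20}$. Replacing $Y_j$ by $\hat Y_j$ changes the empirical transforms by at most $CT\ell^4n^{-9/20}=o(n^{-1/3})$.

Finally, $|\hat F(t')|\ge n^{-1/8}$ implies $|F(t')|\ge n^{-1/8}/2$. The other quantities in (2.6) are bounded, so the plug-in error is at most $Cn^{-1/3}n^{1/4}$. ∎

The next lemma is a classical minimum modulus argument [see Levin (1996)].

**Lemma 2.** *The set $\mathcal E=\{z\in[-N-1,N+1]:|\psi(z)|<n^{-1/16}\}$ has Lebesgue measure at most $C\ell^{-4}$.*

*Proof.* The function $\psi$ is entire, $\psi(0)=1$ and $|\psi(z)|\le e^{L|z|}$. Put $R=N+1$, and let $z_1,\dots,z_J$ be the zeros of $\psi$ in $|z|\le2R$, with multiplicity. Jensen's formula on $|z|=4R$ gives $J\le4LR/\log2\le6LR$.

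Write $\psi(z)=U(z)\prod_q(1-z/z_q)$. Every factor of the product has modulus at least 1 on $|z|=4R$, so $|U|\le e^{4LR}$ inside that circle. Thus $4LR-\log|U|$ is nonnegative and harmonic on $|z|\le2R$, with value $4LR$ at zero. Harnack's inequality gives $|U|\ge e^{-8LR}$ on $|z|\le R$.

If $|z|\le R$ and $z$ is at distance at least $\ell^{-5}$ from every $z_q$, then $|1-z/z_q|\ge\ell^{-5}/(2R)\ge\ell^{-6}$. Therefore
$$\log|\psi(z)|\ge-8LR-36LR\log\ell=-\{0.06+o(1)\}\ell>-\ell/16.$$
The excluded real points have measure at most $2J\ell^{-5}$. ∎

We shall also use the following inequality. If $\int|xu(x)|\,dx\le C$, then
$$\|u\|_1\le\inf_{R>0}\{(2R)^{1/2}\|u\|_2+C/R\}\le C\|u\|_2^{2/3}. \tag{S.1}$$

**Lemma 3.** *Let $D$ be either zero or the function $D(y)=\int\mu\,r(y-\mu\mathbf 1)\,dG(\mu)$. Suppose that an estimate $\hat\Gamma$ satisfies, on $\Omega$,*
$$\int_{[-T,T]^p}|\hat\Gamma-\Gamma+\mathcal FD|\le CT^pn^{-1/25}. \tag{S.2}$$
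*Then (2.9), computed from this $\hat\Gamma$, has regret at most $C\int\min(|D|,D^2/f)+CT^{-1/3}$.*

*Proof.* Let $\mathbf K(x)=\prod_iK_T(x_i)$. Define the nonrandom functions
$$f_*=\mathbf K*f,\qquad g_*=\mathbf K*(g-D),\qquad b=\max(f_*,T^{-1}),\qquad m_*=\Pi(g_*/b).$$
On $\Omega$, Fourier inversion gives $\|\hat f-f_*\|_\infty+\|\hat g-g_*\|_\infty\le Cn^{-3/100}$. The functions $f_*$ and $g_*$ are $CT^{p+1}$-Lipschitz, and the map $(x,y)\mapsto\Pi\{x/\max(y,T^{-1})\}$ is $CT$-Lipschitz. Hence, on $\Omega$,
$$\max_j|\hat\mu_j-m_*(Y_j)|\le CTn^{-3/100}\le CT^{-1/3}.$$
All estimates and levels lie in $[-L,L]$, so
$$\operatorname{Reg}(\hat\mu,\theta)\le\int(m_*-m)^2f+CT^{-1/3}. \tag{S.3}$$

By (2.3) and Plancherel's identity, $\|k_i-K_T*k_i\|_2^2\le C/T$. By (S.1), the $L^1$ norm of this difference is at most $CT^{-1/3}$. Telescoping over the coordinates in (2.4) yields
$$\|\mathbf K*f-f\|_1+\|\mathbf K*g-g\|_1\le CT^{-1/3}.$$
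The map $g\mapsto g-D$ is convolution with a signed measure of total variation at most $C$. It commutes with convolution by $\mathbf K$, so $\|g_*-g+D\|_1\le CT^{-1/3}$ as well.

Put $e=|m_*-m|\le2L$. Since $|m|\le L$, we have $eb\le|g_*-mb|\le|g_*-g|+L|b-f|$. It follows that
$$ef\le|D|+W,\qquad W=|g_*-g+D|+3L|f_*-f|+3L/T.$$
Thus $e^2f\le e|D|+2LW$. Using either $e|D|\le2L|D|$ or $e|D|\le e^2f/2+D^2/(2f)$, we obtain
$$e^2f\le C\min(|D|,D^2/f)+CW.$$
The integral of $W$ over $[-\ell^2,\ell^2]^p$ is at most $CT^{-1/3}$, and $f$ has mass $O(1/n)$ outside this cube. Now apply (S.3). ∎

### S.2. Proof of Theorem 1

Work on $\Omega$. Let $t\in[-2T,2T]^p$ satisfy $|\psi(t_i)|\ge n^{-1/16}$. We claim that
$$|\tilde\Gamma_i(t)-\Gamma(t)|\le Cn^{-1/16}. \tag{S.4}$$
If $|\hat F(t_i\mathbf e_i)|\ge n^{-1/8}$, this follows from Lemma 1. Otherwise $\tilde\Gamma_i(t)=0$ and $|\phi_i(t_i)\psi(t_i)|\le2n^{-1/8}$. In that case $|\Gamma(t)|\le L|\phi_i(t_i)|\le2Ln^{-1/16}$.

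Now let $t\in[-T,T]^p$ with $|t_i|\le N$. By Lemma 2, the set of $\delta\in(0,d^{-2})$ for which some $t_i+q\delta$, $1\le q\le d$, lies in $\mathcal E$ has measure at most $Cd\ell^{-4}<d^{-2}/2$. For every other $\delta$, the bound (S.4) holds at all the points used in (2.7).

For the true transform, the extrapolation error is
$$\Big|\sum_{q=0}^d(-1)^q\binom dq\Gamma(t+q\delta\mathbf e_i)\Big|=\big|E\{\mu e^{\iota t\cdot Y}(1-e^{\iota\delta(\mu+\varepsilon_i)})^d\}\big|\le L(Cd\delta)^d\le n^{-1}.$$
Here we used $E|\mu+\varepsilon_i|^d\le(Cd)^d$, which follows from (2.3). So for more than half of the values of $\delta$, the sum in (2.7) is within $C2^dn^{-1/16}+n^{-1}\le Cn^{-1/25}$ of $\Gamma(t)$. Taking medians gives
$$|\hat\Gamma_i(t)-\Gamma(t)|\le Cn^{-1/25}.$$

The weights in (2.8) are nonnegative, and the $i$th vanishes unless $|t_i|\le N$. Their sum is $1-\prod_i\{1-\chi(t_i/N)\}$. For $D(y)=\int\mu\,r(y-\mu\mathbf 1)\,dG(\mu)$ we have $\mathcal FD=\Gamma\prod_i\{1-\chi(t_i/N)\}$. Therefore (S.2) holds with this $D$.

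Finally, put $\bar D(y)=\int|r(y-\mu\mathbf 1)|\,dG(\mu)$, so that $|D|\le L\bar D$. The Cauchy–Schwarz inequality gives
$$\min(\bar D,\bar D^2/f)(y)\le\frac{2\bar D(y)^2}{\bar D(y)+f(y)}\le2\int\frac{r^2}{|r|+k}(y-\mu\mathbf 1)\,dG(\mu).$$
Integrate over $y$ and apply Lemma 3. ∎

### S.3. Upper bounds in Theorems 2 and 3

The kernel $K_1$ is a Schwartz function with integral 1 whose moments of positive order vanish. Taylor's formula therefore gives
$$|r_i(x)|\le\int|K_N(z)|\,|z|^{s_i}\int_0^1|k_i^{(s_i)}(x-vz)|\,dv\,dz. \tag{S.5}$$

*The class $\Theta_1$.* Here (S.5) implies $\|r_i\|_1\le CN^{-s_i}$. Theorem 1 gives regret $O(\Lambda_n^{-S})$.

*The class $\Theta_2$.* Write the right side of (S.5) as $U_i(x)+V_i(x)$, where $U_i$ is the contribution from $|x|\le N^{1/2}$ and $|z|\le N^{-1/2}$. Since $|(\log k_i)'(x)|\le L(1+|x|)$, we have $k_i(x-vz)\le Ck_i(x)$ on this range. Hence
$$U_i(x)\le CN^{-s_i}(1+|x|)^{s_i}k_i(x).$$
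The rapid decay of $K_1$ and the exponential moment of $k_i$ give $\|V_i\|_1=O(N^{-A})$ for every fixed $A$.

Consequently $|r|\le U+V$, where $U(x)=\prod_iU_i(x_i)$ and $\|V\|_1=O(N^{-2S})$. Considering separately the cases $U\ge V$ and $U<V$ shows that
$$\int\frac{r^2}{|r|+k}\le4\int\frac{U^2}k+2\|V\|_1\le CN^{-2S}.$$

*The class $\Theta_3$.* Write $|\phi_i|^2=|\phi_i|^{1/2}|\phi_i|^{3/2}$. Bound the first factor by the envelope and the second by (2.3). This gives $\|r_i\|_2^2\le Ce^{-h_i(N/2)/2}$, and then $\|r_i\|_1\le Ce^{-h_i(N/2)/6}$ by (S.1). By (3.1) and Theorem 1, the regret is at most $Ce^{-ch(\Lambda_n)}+Cn^{-1/(300p)}$. ∎

### S.4. Lower bounds in Theorems 2 and 3

We use Le Cam's two-point method. Hiding a perturbation at high frequency is standard in deconvolution [Carroll and Hall (1988), Fan (1991)]. Here the perturbations must interact, because a ripple that disappeared entirely would leave the oracle rule unchanged. All systems below have $\alpha_i=0$ and $\beta_i=1$.

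#### Reduction to two structural systems

Let $G^\pm$ be distributions on $[-L,L]$ with variance at least $2/L$. Let $k_i^\pm$ be error densities admitted by the class $\Theta'$. If the class requires a fraction $\rho$ of equal levels, assume also that $G^\pm\{0\}\ge\rho+c$. Define $f^\pm$, $g^\pm$ and $m^\pm$ by (2.4).

**Lemma 4.** *If the $n$-fold products of $f^+$ and $f^-$ are within total variation distance $1/2$, then*
$$\mathcal R_n(\Theta')\ge\frac18\int(m^+-m^-)^2\min(f^+,f^-)-Ce^{-cn},$$
*whenever the right side is positive. The hypothesis holds if $\|f^+-f^-\|_\infty\le n^{-4/3}$, and in that case*
$$m^+-m^-=\{g^+-g^-+O(n^{-4/3})\}/f^+. \tag{S.6}$$

*Proof.* We may restrict attention to estimates in $[-L,L]$. Draw the $\mu_j$ independently from $G^\pm$. For each draw, the oracle is at least as accurate as the fixed rule $m^\pm$. Moreover, $m^\pm(Y_j)$ is the posterior mean of $\mu_j$ given all the data. The expected regret is therefore at least $n^{-1}\sum_jE_\pm\{\hat\mu_j-m^\pm(Y_j)\}^2$.

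Use $(a-m^+)^2+(a-m^-)^2\ge(m^+-m^-)^2/2$ and $\min(ab,a'b')\ge\min(a,a')\min(b,b')$. For each $j$, the two expectations then add up to at least $\frac14\int(m^+-m^-)^2\min(f^+,f^-)$. By Hoeffding's inequality, the drawn system lies outside $\Theta'$ with probability at most $Ce^{-cn}$. The regret never exceeds $4L^2$, so the first claim follows.

If $\|f^+-f^-\|_\infty\le n^{-4/3}$, then $\|f^+-f^-\|_1\le(2\ell^2)^pn^{-4/3}+Ce^{-\ell^2/L}=o(1/n)$. Finally, $f^+(m^+-m^-)=g^+-g^-+m^-(f^--f^+)$, which gives (S.6). ∎

#### The error densities

Let $\varphi$ and $\bar\varphi$ be the $N(0,1)$ and $N(0,2)$ densities. Given frequencies $M_i\ge M$, amplitudes $0<\eta_i\le1/10$ and a shift $0<\tau\le1$, put
$$u_i(x)=\varphi(x)\{\cos(M_ix)-e^{-M_i^2/2}\},\qquad k_i^\pm(x)=b_i(x)+\eta_iu_i(x\mp\tau). \tag{S.7}$$
We use two choices of the base density:

- **Base I:** $b_i=\bar\varphi$.
- **Base II:** $b_i=(1-10\eta_i)b_0+10\eta_i\bar\varphi$. Here $b_0$ is a fixed even $C^\infty$ density supported on $[-1,1]$, convolved with the centered normal law of variance $M^{-1/2}$.

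Since $|u_i(x\mp\tau)|\le5\bar\varphi(x)$, both choices give $b_i/2\le k_i^\pm\le3b_i/2$. The function $u_i$ is even with integral zero, so $k_i^\pm$ is a density with mean zero. For large $L$, the following hold.

- If $\eta_i\le M_i^{-1}$, then $\|(k_i^\pm)'\|_1\le C$, so (2.3) holds.
- If $\eta_i=M_i^{-s_i}$, both bases are admitted by $\Theta_1$, and Base I is admitted by $\Theta_2$. This follows from $|u_i^{(q)}(x\mp\tau)|\le CM_i^q(1+|x|)^q\bar\varphi(x)$.
- If $\eta_i=e^{-h_i(2M_i)}$, Base I is admitted by $\Theta_3$. Indeed, $|\phi_i^\pm(t)|\le2e^{-t^2/2}+\eta_ie^{-(|t|-M_i)^2/2}$. The last term is at most $e^{-h_i(|t|)}$ for $|t|\le2M_i$, and at most $e^{-t^2/8}$ otherwise.

The characteristic functions are
$$\phi_i^\pm(t)=\mathcal Fb_i(t)+\frac{\eta_i}2e^{\pm\iota\tau t}\sum_{\sigma_i=\pm1}e^{-(t-\sigma_iM_i)^2/2}-\eta_ie^{-M_i^2/2}e^{\pm\iota\tau t-t^2/2}.$$
Give the first term the index $\sigma_i=0$, and multiply over $i$. The products that contain a last term have total $L^1$ norm at most $CM^{p/4}e^{-M^2/2}$. Up to this error,
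$$\prod_i\phi_i^\pm(t_i)=\sum_{\sigma\in\{-1,0,1\}^p}P_\sigma^\pm(t),\qquad|P_\sigma^\pm(t)|\le\exp\Big\{-\frac1{2\sqrt M}\sum_i(t_i-\sigma_iM_i)^2\Big\}. \tag{S.8}$$
For Base I the bound holds with $\sqrt M$ replaced by 1.

Note that $P_0^+=P_0^-$. Call $\sigma$ *full* if it has no zero entry, and put $\eta=\prod_i\eta_i$. For full $\sigma$,
$$P_\sigma^\pm(t)=e^{\pm\iota\tau t_+}P_\sigma(t),\qquad P_\sigma(t)=2^{-p}\eta\prod_ie^{-(t_i-\sigma_iM_i)^2/2}. \tag{S.9}$$

#### The distributions of the levels

Take $\tau=1$, $M=\lceil7\Lambda_n\rceil$, $M_i=3^{i-1}M$ and $M_0=\sum_{i=1}^pM_i$. Let $w$ be the density of a sum of $M$ independent uniform variables on $[-\pi/M,\pi/M]$. Its transform is
$$W(z)=\left\{\frac{\sin(\pi z/M)}{\pi z/M}\right\}^M.$$
Let $q$ be a nonzero integer. At $z=qM+v$, the expression in braces has modulus at most $\min(1,2|v|/M)$. Hence
$$|W(qM+v)|+|W'(qM+v)|\le C(2|v|/M)^{M-1}\qquad(v\in\mathbb R). \tag{S.10}$$

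Let $G^\pm$ have density
$$\tfrac12\big[w(\mu-1)+w(\mu+1)+w(\mu\pm1)\cos\{M_0(\mu\pm1)\}\big].$$
This function is nonnegative, and it has integral 1 because $W(M_0)=0$. It is supported on $[-1-\pi,1+\pi]$. It is an equal mixture of two laws with means $-1$ and $1$, so its variance is at least 1. Its transform is
$$\psi^\pm(z)=W(z)\cos z+\tfrac14e^{\mp\iota z}\sum_{\sigma_0=\pm1}W(z-\sigma_0M_0). \tag{S.11}$$

**Lemma 5.** *For either base, $\|f^+-f^-\|_\infty\le n^{-4/3}$ and, uniformly in $y$,*
$$g^+(y)-g^-(y)=-2^{-p}\eta\cos\Big(\sum_iM_iy_i\Big)\int\prod_i\varphi(y_i-\mu)\,w(\mu)\,d\mu+O(n^{-4/3}).$$

*Proof.* Give the first term of (S.11) the index $\sigma_0=0$, and insert (S.8) and (S.11) into (2.5). In the term indexed by $(\sigma_0,\sigma)$, put $v_i=t_i-\sigma_iM_i$. The argument of $W$ or $W'$ is then $qM+\sum_iv_i$, where
$$q=\sum_{i=1}^p(\sigma_i-\sigma_0)3^{i-1}.$$
Each coefficient $\sigma_i-\sigma_0$ has modulus at most 2. Reducing the first nonzero coefficient modulo 3 shows that $q=0$ only if $\sigma_0=\sigma_1=\dots=\sigma_p$.

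Suppose that $q\ne0$, and let $x$ be the Euclidean norm of $(v_1,\dots,v_p)$. By (S.8) and (S.10), the corresponding terms of $F^\pm$ and $\Gamma^\pm$ are bounded by
$$C(2\sqrt p\,x/M)^{M-1}e^{-x^2/(2\sqrt M)}\le C(2\sqrt{2p}\,M^{-1/4})^{M-1}e^{-x^2/(4\sqrt M)}.$$
Here we used $x^{M-1}e^{-x^2/(4\sqrt M)}\le(2M^{3/2})^{(M-1)/2}$. All these terms, together with the error in (S.8), have total $L^1$ norm at most $M^{-M/5}=n^{-7/5+o(1)}$. Their inverse transforms are therefore uniformly $o(n^{-4/3})$.

Three terms remain. The one with all indices zero is the same in both systems. In the other two, $\sigma=\sigma_0\mathbf 1$ is full, and the factor $e^{\pm\iota t_+}$ in (S.9) cancels the factor $e^{\mp\iota t_+}$ in (S.11). So their contributions to $F^+$ and $F^-$ agree. Their contributions to $\Gamma^\pm$ are
$$\tfrac14(\mp W-\iota W')(t_+-\sigma_0M_0)\,P_{\sigma_0\mathbf 1}(t).$$
The difference between the two systems is $-\frac12\sum_{\sigma_0=\pm1}W(t_+-\sigma_0M_0)P_{\sigma_0\mathbf 1}(t)$. This is the transform of the stated main term. ∎

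#### Completion of the proofs

Let $I=[7,8]^p$. For $y\in I$ and $\mu$ in the support of $G^\pm$, every $y_i-\mu$ lies in $[2,13]$. The integral in Lemma 5 is bounded below on $I$, and $\int_I\cos^2(\sum_iM_iy_i)\,dy\to1/2$.

For Base I, $f^\pm\asymp1$ on $I$. If $\eta\ge1/n$, Lemmas 4 and 5 give
$$\mathcal R_n\ge c\eta^2. \tag{S.12}$$
With $\eta_i=M_i^{-s_i}$, this is $c\Lambda_n^{-2S}$, as required for $\Theta_2$. Moreover, $|k_i^\pm/\bar\varphi-1|\le5\eta_i\to0$.

For Base II, take the same $\eta_i$. On $[2,13]$ we have $b_0\le Ce^{-\sqrt M/2}=o(\eta_i)$. Hence $k_i^\pm\asymp\eta_i$ there, and $f^\pm\asymp\eta$ on $I$. Lemmas 4 and 5 now give $\mathcal R_n(\Theta_1)\ge c\eta^2/\eta\asymp\Lambda_n^{-S}$. This proves Theorem 2.

For $\Theta_3$, take Base I with $\eta_i=e^{-h_i(2M_i)}$. By (3.1), $\eta\ge e^{-C_1h(\Lambda_n)}$ for a constant $C_1$. If $C_1h(\Lambda_n)\le\ell$, then (S.12) gives the required bound.

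In the remaining case it suffices to show that $\mathcal R_n(\Theta_3)\ge c/n$. Take $k_i^\pm=\bar\varphi$, and let $G^\pm$ put mass $\frac12\pm\frac1{10\sqrt n}$ at 1 and the rest at $-1$. By Pinsker's inequality, the two laws of $(\mu_1,\dots,\mu_n)$ are within total variation distance $1/2$, and so are the two laws of the data. On $I$, the posterior log odds are bounded and differ by at least $c/\sqrt n$. Thus $|m^+-m^-|\ge c/\sqrt n$ on $I$, and Lemma 4 applies.

The last assertion of Theorem 3 follows because $h$ is nondecreasing, $\Lambda_n\log\Lambda_n\sim\log n$ and $\Lambda_{n+1}/\Lambda_n\to1$. ∎

### S.5. Proof of Theorem 4

Part (i) uses a positive definiteness count of the kind familiar from Delsarte (1973). Part (ii) is built on the classical example of $p$ random signs with product 1, any $p-1$ of which are independent.

#### Part (i)

Put $Q=2^{p-1}$, and let $\mu_0$ be the common value. Then $G=Q^{-1}\delta_{\mu_0}+(1-Q^{-1})G'$ for some probability measure $G'$. Define
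$$H(t,\mu)=\prod_{i<p}|1+e^{\iota t_i(\mu-\mu_0)}|^2,\qquad\Psi(t)=\int H(t,\mu)\,dG'(\mu).$$
Let $\psi^*(t)$ be the maximum of $|\psi(t'_+)|$ over the anchors (4.1).

Expand $H$ as a double sum over subsets of $\{1,\dots,p-1\}$, and integrate against $G$. The $Q$ diagonal terms equal 1. Every other term has modulus $|\psi(t'_+)|$ for some anchor. Since $H(t,\mu_0)=Q^2$, we obtain
$$Q+(1-Q^{-1})\Psi(t)=\int H(t,\mu)\,dG(\mu)\le Q+Q(Q-1)\psi^*(t).$$
Thus $\psi^*\ge\Psi/Q^2$. By (2.5), every anchor satisfies $|F(t')|\ge|\psi(t'_+)|\,|\Gamma(t)|/L$. Therefore
$$\max_{t'}|F(t')|\ge c\,\Psi(t)|\Gamma(t)|. \tag{S.13}$$

Work on $\Omega$, with $t\in[-T,T]^p$. If the selected anchor has $|\hat F(t')|\ge n^{-1/8}$, then $|\hat\Gamma(t)-\Gamma(t)|\le Cn^{-1/12}$ by Lemma 1. Otherwise $\hat\Gamma(t)=0$, and the left side of (S.13) is at most $2n^{-1/8}$. Since also $|\Gamma|\le L$, in this case
$$|\hat\Gamma(t)-\Gamma(t)|\le Cn^{-1/24}\Psi(t)^{-1/3}.$$

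The function $z\mapsto|1+e^{\iota z}|^{-2/3}$ is periodic, locally integrable and bounded near zero. Its averages over intervals centered at zero are therefore uniformly bounded. By Jensen's inequality and Fubini's theorem,
$$\int_{[-T,T]^p}\Psi^{-1/3}\le\int\!\!\int_{[-T,T]^p}H(t,\mu)^{-1/3}\,dt\,dG'(\mu)\le CT^p.$$
Hence (S.2) holds with $D=0$, and Lemma 3 proves (i).

#### Part (ii)

Call a quantity *negligible* if it is $O(e^{-c\ell^2})$. Let $M$ be the smallest even integer above $\ell^5$. Use (S.7) with Base I and
$$M_i=M^i,\qquad\eta_i=M_i^{-s_i},\qquad\tau=M^{-p-1}.$$
These error densities are admitted by both $\Theta_1$ and $\Theta_2$.

For $\sigma\in\{-1,0,1\}^p$, put $z_\sigma=\sum_i\sigma_iM_i$. These numbers are distinct multiples of $M$. Call $\sigma$ *mixed* if it is neither zero nor full.

*Step 1: the atoms.* Let $\nu$ be uniform on the $2^{p-1}$ points $x_a=\pi\sum_ia_iM^{-i}$, where $a\in\{0,1\}^p$ has an even sum. Thus $\nu\{0\}=2^{1-p}$. Because $M$ is even,
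$$M_ix_a=\pi a_i+O(1/M)\pmod{2\pi}. \tag{S.14}$$
For mixed $\sigma$, we have $\sum_a(-1)^{\sigma\cdot a}=0$. To see this, flip one coordinate of $a$ where $\sigma$ vanishes and one where it does not.

*Step 2: a small correction.* Put
$$\omega(x)=\frac{\sin(2\ell^2x)}{\pi x}e^{-\ell^2x^2/2},\qquad\omega_\sigma(x)=e^{-\iota z_\sigma x}\omega(x).$$
Then $|\omega|\le\ell^2$ and $|\omega'|\le C\ell^4$. Also $\mathcal F\omega(z)=P(|z+\ell Z|\le2\ell^2)$ for a standard normal $Z$. Up to negligible errors in the function and its derivative, $\mathcal F\omega$ equals 1 for $|z|\le\ell^2$ and 0 for $|z|\ge3\ell^2$.

Define
$$\kappa^\pm(x)=-\sum_{\sigma\text{ mixed}}(\nu*\omega_\sigma)(x)+\sum_{\sigma\text{ full}}\big\{(\nu*\omega_\sigma)(x\pm\tau)-(\nu*\omega_\sigma)(x)\big\}.$$
This function is real, because the terms for $\sigma$ and $-\sigma$ are conjugate. For mixed $\sigma$, Step 1 gives
$$|(\nu*\omega_\sigma)(x)|=2^{1-p}\Big|\sum_ae^{\iota z_\sigma x_a}\omega(x-x_a)\Big|\le C\ell^4/M.$$
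Each difference in the second sum is at most $\tau\|\omega_\sigma'\|_\infty\le C\ell^4/M$. Hence $\|\kappa^\pm\|_\infty\to0$.

*Step 3: the distributions of the levels.* Fix $\lambda<1$ with $\lambda2^{1-p}>\rho$. Let $\zeta$ be the uniform density on $[-2,2]$ convolved with $N(0,\ell^{-2})$. Let $G^\pm$ be the normalization of
$$\lambda\nu+(1-\lambda)\zeta1_{[-3,3]}+\lambda\kappa^\pm1_{[-1,1]}.$$
This measure is positive for large $n$, since $\zeta\ge1/5$ on $[-1,1]$. Removing the two indicators changes its transform, and the derivative of its transform, negligibly. The transform of $\zeta$ and its derivative are negligible for $|z|\ge\ell^2$.

It follows that the total mass differs negligibly from 1, and that on the window $|z-z_\sigma|\le\ell^2$,
$$\psi^\pm(z)=\begin{cases}\lambda\mathcal F\nu(z)+(1-\lambda)\mathcal F\zeta(z),&\sigma=0,\\0,&\sigma\text{ mixed},\\\lambda e^{\mp\iota\tau z}\mathcal F\nu(z),&\sigma\text{ full}.\end{cases} \tag{S.15}$$
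Again the errors in the function and its derivative are negligible. For large $n$, we have $G^\pm\{0\}\ge\rho+c$, and the variance of $G^\pm$ is at least $1-\lambda$. Thus the requirements preceding Lemma 4 hold when $L$ is large.

*Step 4: comparison of the systems.* Insert (S.8) into (2.5). For Base I, the integral of $|P_\sigma^\pm|$ over $\{|t_+-z_\sigma|>\ell^2\}$ is negligible. We may therefore use (S.15) in the term indexed by $\sigma$, at a negligible cost in $L^1$.

The term $\sigma=0$ is common to the two systems, and the mixed terms vanish. In the full terms, the phases in (S.9) and (S.15) cancel. So, up to negligible errors in $L^1$,
$$F^+-F^-=0,\qquad\Gamma^+(t)-\Gamma^-(t)=-2\lambda\tau\,\mathcal F\nu(t_+)\sum_{\sigma\text{ full}}P_\sigma(t).$$
By Fourier inversion, $\|f^+-f^-\|_\infty$ is negligible. Up to a uniformly negligible error,
$$\begin{aligned}g^+(y)-g^-(y)&=-2\lambda\tau\eta\int\prod_i\varphi(y_i-\mu)\cos\{M_i(y_i-\mu)\}\,d\nu(\mu)\\&=-2\lambda\tau\eta\Big\{\prod_i\varphi(y_i)\cos(M_iy_i)+O(1/M)\Big\}.\end{aligned}$$
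The second equality uses (S.14) and the even parity of $a$.

Since $f^\pm\asymp1$ on $I=[7,8]^p$, Lemma 4 gives a minimax regret of at least $c\tau^2\eta^2\ge\ell^{-C}$. ∎

## References

Barnett, V. D. (1969). Simultaneous pairwise linear structural relationships. *Biometrics* **25** 129–142.

Bonhomme, S. and Robin, J.-M. (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. *Rev. Econom. Stud.* **77** 491–533.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184–1186.

Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

Delsarte, P. (1973). An algebraic approach to the association schemes of coding theory. *Philips Res. Rep. Suppl.* **10**.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

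Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50** 303–323.

Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Amer. Statist. Assoc.* **118** 987–999.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20** 69–76.

Krutchkoff, R. G. (1967). A supplementary sample non-parametric empirical Bayes approach to some statistical decision problems. *Biometrika* **54** 451–458.

Levin, B. Ya. (1996). *Lectures on Entire Functions.* Amer. Math. Soc., Providence, RI.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65** 139–165.

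Raphan, M. and Simoncelli, E. P. (2011). Least squares estimation without priors or supervision. *Neural Comput.* **23** 374–420.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proc. Second Berkeley Symp. Math. Statist. Probab.* 131–148.

Sun, Z., Kuczek, T. and Zhu, Y. (2014). Statistical calibration of qRT-PCR, microarray and RNA-Seq gene expression data with measurement error models. *Ann. Appl. Stat.* **8** 1022–1044.

Torres, S. (2026). Tweedie calculus. arXiv:2604.14486.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica* **7** 181–193.
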